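# Federated Minimax Optimization at the Optimal Rate under Unknown Tails and Unknown Dual Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Gao (2025) proved the rate $O(\kappa/(TNp)^{\frac{s-1}{2s}})$ for federated nonconvex–PL minimax problems whose gradient noise has a finite $s$-th moment. Their step sizes depend on the condition number $\kappa$. We give an algorithm, Fed-AuditGDA, whose only problem-dependent input is the smoothness constant. Under the same assumptions, its rate is $O(\sqrt{\kappa/T}+\sqrt{\kappa}/(TNp)^{\frac{s-1}{3s-2}})$ plus a lower-order term. The algorithm does not need the PL condition: it adapts simultaneously to the noise and to a condition number that varies with scale, which covers unknown Łojasiewicz exponents. Lower bounds for all randomized federated algorithms show that knowing the parameters would not help. The bounds match up to an absolute constant for the Moreau envelope of the primal function. For the primal gradient, a second term is necessary, and we determine it up to a polylogarithmic factor in the budget.

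## 1 Introduction

This paper concerns the federated problem

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1N\sum_{n=1}^N f^{(n)}(x,y).\tag{1}$$

Client $n$ sees $f^{(n)}$ through stochastic gradients whose noise has a finite moment of order $s\in(1,2]$. There are $T$ communication rounds, and each client makes $p$ gradient calls per round. The goal is a nearly stationary point of $\Phi(x)=\sup_y f(x,y)$.

Zhang and Gao (2025) assume that $f(x,\cdot)$ satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. For a normalized method and a Muon method, they obtain

$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|=O\Big(\frac{\kappa}{(TNp)^{1/4}}+\frac{\kappa\sigma}{(TNp)^{\frac{s-1}{2s}}}\Big).\tag{2}$$

Their tuning does not use the tail index $s$, which is an advantage because $s$ is rarely known. It does use $\kappa$. Moreover, for $s<2$ the exponent in (2) is worse than the one available for minimization when $s$ is known.

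The dual geometry is no easier to know than the tails, and the two unknowns interact. If a run stalls because of noise, it needs fewer steps and larger batches. If it stalls because the dual problem is flat, it needs more steps and a slower primal variable. Even comparing finished runs is delicate, since the usual certificate $\|\nabla_xf\|+\kappa\|\nabla_yf\|$ contains $\kappa$. We therefore ask:

**Can one federated algorithm attain the optimal rate without knowing either the noise or the dual geometry?**

### 1.1 Our Contributions

- **An adaptive algorithm.** Fed-AuditGDA does not use the tail index, the noise level, the initial gap, or any dual parameter. It needs no heterogeneity bound.
- **A faster rate.** Under the assumptions of (2), the exponent improves from $\frac{s-1}{2s}$ to $\frac{s-1}{3s-2}$, and the leading factor improves from $\kappa$ to $\sqrt\kappa$. The leading terms contain no logarithm (Corollary 1).
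- **A weaker assumption.** We replace the PL constant by a profile $\kappa(t)$, the condition number at gradient scale $t$. The same algorithm handles every profile (Theorem 1).
- **Lower bounds.** For every profile bounded below by an absolute constant, our Moreau rate is optimal up to an absolute constant. This holds against randomized algorithms that know all parameters and take adaptive local steps. For $\|\nabla\Phi\|$ we identify a second necessary term, which dominates beyond a critical Łojasiewicz exponent (Theorem 2).

## 2 Related Work

Throughout, $q=s/(s-1)$, so that $\frac1{q+2}=\frac{s-1}{3s-2}$.

### 2.1 Heavy-Tailed Noises

Nonconvex minimization has sample complexity $\Theta(\epsilon^{-(q+2)})$ (Zhang et al., 2020a). Normalization attains this when $s$ is known, and gives $O(\epsilon^{-2q})$ with tuning that ignores $s$ (Hübler et al., 2025; Liu and Zhou, 2025).

For single-machine minimax problems with a strongly concave dual, Zhu et al. (2026) obtain $O(\kappa^{q+1}\epsilon^{-(q+2)})$. They also report an $O(\kappa^{q+2}\epsilon^{-(q+2)})$ bound of Ha for PL duals. Our leading term for PL duals is $O(\kappa^{q/2+1}\epsilon^{-(q+2)})$.

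Ou and Wang (2026) determine the complexity of heavy-tailed PL minimization up to logarithms. Our second term is a minimax counterpart of their stochastic term. They also estimate function differences by stochastic line integrals, as our audit does.

### 2.2 Unknown Parameters and Dual Geometry

In nonconvex minimization, grid search with validation removes tuning at a logarithmic cost (Attia and Koren, 2024). Yang et al. (2022b) give a parameter-agnostic method for strongly concave duals.

Łojasiewicz-type dual conditions are studied by Li et al. (2022) with exact gradients and by Khan and Xu (2026) with variance reduction. Zheng et al. (2025) give one step-size schedule that converges on several such classes, while their sharper rates use knowledge of the class.

### 2.3 Federated Minimax Optimization

Under bounded variance and PL, Sharma et al. (2022) obtain $O(\kappa^4\epsilon^{-4})$ samples. Shen et al. (2024) reduce the leading terms to $O(\kappa^2\epsilon^{-4})$ samples and $O(\kappa\epsilon^{-2})$ rounds, with known parameters. They use the proximal anchor and potential function of Zhang et al. (2020b) and Yang et al. (2022a), and so do we.

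Pan and Li (2026) prove an $\Omega(\kappa\epsilon^{-2})$ lower bound for deterministic algorithms under PL. Like them and Li et al. (2021), we insert dual chains into a primal chain of the type introduced by Carmon et al. (2020). Perspective scaling of the dual chain also appears in Pan and Li. Bernoulli masking and random rotations follow Arjevani et al. (2023), and splitting alternate links between clients follows Arjevani and Shamir (2015).

## 3 Algorithm

### 3.1 Assumptions

**Assumption 3.1 (Smoothness).** Each $\nabla f^{(n)}$ is $L$-Lipschitz. The function $\Phi$ is finite, and $\Phi(x_0)-\inf\Phi\le\Delta$.

A *profile* is a nonincreasing function $\kappa:(0,\infty)\to[1,\infty)$ such that $t^2\kappa(t)$ is nondecreasing. Every profile is continuous.

**Assumption 3.2 (Dual profile).** For all $x,y$ and $t>0$,

$$\|\nabla_yf(x,y)\|\le t\quad\Longrightarrow\quad\Phi(x)-f(x,y)\le\frac{\kappa(t)t^2}{2L}.$$

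The $\mu$-PL condition is the case $\kappa(t)\equiv L/\mu$. A Łojasiewicz inequality $\Phi-f\le A\|\nabla_yf\|^{2-\omega}$ with $\omega\in(0,1)$ gives the profile $\kappa_0+2LAt^{-\omega}$, for any $\kappa_0\ge1$.

**Assumption 3.3 (Heavy-tailed noise).** Each call on client $n$ uses a fresh independent sample and returns an unbiased estimate of $\nabla f^{(n)}$. The norm of its error has $s$-th moment at most $\sigma^s$, where $s\in(1,2]$ and $\sigma>0$.

**Notation.** Norms are Euclidean, so matrix variables are covered with the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $0/\|0\|=0$ and $m=\lceil40\log_2T\rceil$.

The function $\Phi+\frac L2\|\cdot\|^2$ is a supremum of convex functions. Hence the Moreau envelope

$$P(z)=\min_x\{\Phi(x)+L\|x-z\|^2\}$$

is attained at a unique point $x^*(z)$, and $\nabla P(z)=2L(z-x^*(z))$. Its gradient norm is the standard stationarity measure when $\Phi$ may be nonsmooth (Davis and Drusvyatskiy, 2019). We write $\|\partial\Phi(x)\|$ for the largest norm of a subgradient of $\Phi$ at $x$.

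### 3.2 Anchored Normalized Steps

For an anchor $z$, define

$$F(x,y,z)=f(x,y)+L\|x-z\|^2,\qquad d=(-2\nabla_xF,\nabla_yF),\qquad g=\|d\|,\qquad r=2L\|x-z\|.$$

An *estimate $\hat d$ with batch $B$* takes $B$ rounds. All clients query the same point, and the server substitutes the average of their $BNp$ answers for $\nabla f$.

> **Algorithm 1: Run$(x,y,z;\,k,B,\delta,\theta)$**
>
> Set $\eta=\delta/(3600L)$. Repeat $k$ times: form $\hat d$ with batch $B$, and simultaneously update
> $$(x,y)\leftarrow(x,y)+\eta\frac{\hat d}{\|\hat d\|},\qquad z\leftarrow z+\theta\eta\frac{x-z}{\|x-z\|}.$$
> Return the final anchor and $m$ *sampled iterates*, drawn independently and uniformly from iterates $0,\dots,k-1$.

The next routine estimates $\nabla P(z)$ by searching over step sizes and batches. It validates candidates afterwards, as in Ghadimi and Lan (2013).

> **Algorithm 2: Prox$(z,\mathcal B)$**
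>
> 1. Set $B'=\lfloor\mathcal B/m^4\rfloor$, $w=(z,y_0)$ and $\bar g=T^3$.
> 2. For each power of two $\delta\in[T^{-2},T^3]$ in decreasing order, and for each power of two $k\in[1,B']$:
>    - Call Run$(w,z;\,k,\lfloor B'/k\rfloor,\delta,0)$.
>    - At each sampled iterate, take the median of $m$ independent values of $\|\hat d\|$ with batch $B'$. If it is below $\bar g$, replace $w$ by this iterate and $\bar g$ by this median.
> 3. Return $w=(x,y)$ and $G(z)=2L(z-x)$.

There are at most $m^2/2$ pairs $(\delta,k)$, and each costs at most $(1+m^2)B'$ rounds. So Prox uses at most $\mathcal B$ rounds.

### 3.3 Fed-AuditGDA

Calling Prox at every primal step would lose logarithmic factors. Instead, we let Run make long moves and use Prox to audit them at relatively few points. A configuration $(M,k)$ specifies the length of a move and its number of steps. The ratio $k/M$ is a guess for the condition number.

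> **Algorithm 3: Fed-AuditGDA** (input $L,T,x_0,y_0$)
>
> Set $T'=\lfloor T/(8m^2)\rfloor$, $R=T$ and $z=\hat z=x_0$. Set $\bar M=M_0$, the least power of two that is at least $m^4$. List all pairs of powers of two with $M_0\le M\le k\le T'$.
>
> Repeat for $m^2$ epochs:
>
> 1. Choose a listed pair with $M\le\bar M$ and $M$ as large as possible. If there is none, leave the loop. Set $\theta=\sqrt{M/k}$, $\delta=\theta R$ and $D=MR/(3600L)$.
> 2. **Move.** Obtain $(x,y)$ from Prox$(z,T')$. Call Run$(x,y,z;\,k,\lfloor T'/k\rfloor,\delta,\theta)$, and let $z'$ be its final anchor.
> 3. **Probe.** At the anchor of each sampled iterate, compute $G$ by Prox with budget $\lfloor T'/m\rfloor$. If one has $\|G\|\le2R$, store that anchor as $\hat z$, halve $R$, and end the epoch.
> 4. **Audit.** Split the segment $[z,z']$ into $\ell=\lceil M^{3/4}\rceil$ equal parts, and independently draw a uniform point $\zeta_i$ from each. Using budget $\lfloor T'/\ell\rfloor$ per point, compute
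> $$\Gamma=\frac1\ell\sum_{i=1}^\ell\langle G(\zeta_i),z-z'\rangle.$$
> 5. If $\Gamma\ge RD/100$, **accept**: set $z\leftarrow z'$ and $\bar M\leftarrow\max\{\bar M,2M\}$. Otherwise **delete** $(M,k)$ from the list.
>
> Output $\hat z$ and the pair $(\hat x,\hat y)$ returned by Prox$(\hat z,\lfloor T/2\rfloor)$.

An epoch costs at most $4T'$ rounds, so the total is at most $T$.

## 4 Convergence Analysis

Estimating a gradient to accuracy of order $t$ costs

$$b(t)=1+\frac{(\sigma/t)^q}{Np}$$

rounds. Define $\delta_T$ and, when $T>\inf\kappa$, also $\rho_T$ by

$$\frac{L\Delta}{\delta_T^2}\,b(\delta_T)=T,\qquad\kappa(\rho_T)\,b(\rho_T)=T.$$

Up to absolute constants, $\delta_T\asymp\sqrt{L\Delta/T}+\big(L\Delta\sigma^q/(TNp)\big)^{1/(q+2)}$. Our rates are expressed through

$$\varepsilon_T=\sqrt{\kappa(\delta_T)}\,\delta_T,\qquad\gamma_T=\kappa(\rho_T)\,\rho_T.$$

### 4.1 Convergence Rate of Algorithm 3

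**Theorem 1.** Let Assumptions 3.1–3.3 hold, and suppose that

$$T\ge\max\{2,\ L\Delta,\ (L\Delta)^{-1},\ \|\nabla f(x_0,y_0)\|\},\qquad\varepsilon_T^2\le\frac{cL\Delta}{\log^{32}T}.\tag{3}$$

Put $\tilde T=T/(4\cdot10^8m^6)$. Then the outputs of Algorithm 3 satisfy

$$\|\nabla P(\hat z)\|\le C\varepsilon_T,\qquad\|\partial\Phi(\hat x)\|\le C(\varepsilon_T+\gamma_{\tilde T}),$$

both in expectation and with probability at least $1-T^{-10}$.

For a constant profile, $\Phi$ is differentiable and $\gamma_T=\kappa\sigma\big(\kappa/((T-\kappa)Np)\big)^{1/q}$. Condition (3) implies $\tilde T\ge2\kappa$, which gives the following.

**Corollary 1.** Under Assumptions 3.1 and 3.3, the PL condition, and (3),

$$\mathbb E\|\nabla\Phi(\hat x)\|\le C\left[\sqrt{\frac{\kappa L\Delta}{T}}+\sqrt\kappa\Big(\frac{L\Delta\sigma^q}{TNp}\Big)^{\frac{s-1}{3s-2}}+\kappa\sigma\Big(\frac{\kappa\log^6T}{TNp}\Big)^{\frac{s-1}s}\right].$$

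**Remark 4.1 (Convergence rate).** The third term is of lower order as $T$ grows. The second improves the dependence on $\kappa$ in (2) for every $s$, and the exponent for every $s<2$. The momentum choice behind (2) requires $Np=O(T)$, and in that range $T^{-1/2}=O((TNp)^{-1/4})$.

**Remark 4.2 (Communication complexity).** For small $\epsilon$ and sufficiently large $Np$, Corollary 1 reaches accuracy $\epsilon$ in $O(\kappa L\Delta/\epsilon^2)$ rounds. Zhang and Gao obtain $O((\kappa/\epsilon)^{3s/(2s-2)})$ rounds.

**Remark 4.3 (Hyperparameters).** Theorem 1 holds at once for every valid choice of $(\kappa(\cdot),s,\sigma,\Delta)$, since the algorithm uses none of them. The starting point already satisfies $\|\nabla P(x_0)\|\le2\sqrt{L\Delta}$. The second condition in (3) therefore excludes only accuracies within a polylogarithmic factor of the trivial one. For PL and Łojasiewicz profiles, (3) holds for all large $T$.

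**Sketch of the Proof of Theorem 1.** A suitably configured run either visits many nearly stationary points or decreases $P$ substantially (Lemma A.4). Suitable configurations are therefore never deleted. Every other configuration is deleted at its first failure, and until then each of its epochs makes verified progress.

Auditing a move that is worth $M$ proximal steps takes only about $M^{3/4}$ calls to Prox. This saving absorbs the logarithmic overhead of Prox. The cap $\bar M$ grows only after verified progress, so no move is too long to audit, even though $\Delta$ is unknown. Appendix A gives the details.

### 4.2 Lower Bounds

A *federated algorithm* lets each client choose its $p$ queries adaptively in each round. A query may depend on shared randomness, on all clients' answers from earlier rounds, and on the client's own answers in the current round. The output $x_{\rm out}$ is any measurable function of the randomness and the answers. The algorithm may know all parameters.

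**Theorem 2.** Let $N\ge2$, let $\kappa(\cdot)$ be a profile with $\inf\kappa\ge C$, and suppose that $\varepsilon_T^2\le L\Delta$. For every federated algorithm there are instances of Assumptions 3.1–3.3, in sufficiently large dimension, with the following properties.

(a) On one instance, $\mathbb E\|\nabla P(x_{\rm out})\|\ge c\varepsilon_T$ and $\mathbb E\|\nabla\Phi(x_{\rm out})\|\ge c\varepsilon_T$.

(b) If $t\kappa(t)$ is nondecreasing, then on another instance, $\mathbb E\|\nabla\Phi(x_{\rm out})\|\ge c\gamma_{CT}$.

In both instances, $\Phi$ is differentiable and $\|\nabla f(x_0,y_0)\|\le\sqrt{L\Delta}$.

**Remark 4.4 (Cost of adaptation).** Where both theorems apply, knowing $(\kappa(\cdot),s,\sigma,\Delta)$ improves the worst-case Moreau rate by at most an absolute constant. The same is true of local steps. All three terms of Corollary 1 are necessary, apart from the logarithm in the last.

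**Remark 4.5 (A phase transition).** Let $\kappa(t)=\kappa_0+At^{-\omega}$ with $\omega\in(0,1)$, and let $T\to\infty$ with everything else fixed. Then

$$\varepsilon_T\asymp T^{-\frac{2-\omega}{2q+4}},\qquad\gamma_T\asymp T^{-\frac{1-\omega}{q+\omega}}.$$

The second term decays more slowly exactly when $\omega^2-(q+6)\omega+4<0$. Under bounded variance this means $\omega>4-2\sqrt3$. Beyond this threshold, making $\nabla\Phi$ small is polynomially harder than making $\nabla P$ small.

Theorem 2 is proved in Appendix B. The construction for part (a) keeps only one dual chain active at each primal point, so that it fits any profile. It also staggers the amplitudes along each chain, so that the chain stays hidden from randomized algorithms while it switches on.

## 5 Conclusion

One algorithm attains the optimal Moreau rate for federated minimax optimization across tail indices and dual profiles. It still needs an upper bound on $L$, and the second term of the primal-gradient rate is tight only up to logarithms. The constants and the threshold in (3) are large and have not been optimized. We make no empirical claim.

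## A Appendix: Upper Bound

Let $\varepsilon(t)=t\sqrt{\kappa(t)}$. This function is nondecreasing, and $\varepsilon(\lambda t)\le\lambda\varepsilon(t)$ for $\lambda\ge1$.

The function $F$ is $5L$-smooth and is $L$-strongly convex in $x$. Let $x^\circ(y,z)$ be its minimizer in $x$, and let $\Psi(y,z)$ be the minimum value. Define

$$E=(P-\Psi)+(F-\Psi)\ge0,\qquad V=P+E=2P+F-2\Psi.$$

By strong convexity, $x^\circ$ is $\sqrt5$-Lipschitz and $x^*$ is $2$-Lipschitz. Hence $\nabla\Psi=\nabla_{y,z}F(x^\circ,y,z)$ is $13L$-Lipschitz, and $\nabla P$ is $6L$-Lipschitz. Using $x^*(z)$ as a candidate in the definition of $P(z+u)$ gives $P(z+u)\le P(z)+\langle\nabla P(z),u\rangle+L\|u\|^2$. Together these give, for $v=(x,y,z)$,

$$V(v+u)\le V(v)+\langle\nabla V(v),u\rangle+18L\|u\|^2.\tag{4}$$

**Lemma A.1.** Let $C_0=2\cdot10^5$. An estimate with batch $B\ge b(t)$ satisfies $\|\hat d-d\|\le C_0t/300$ with conditional probability at least $0.99$.

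*Proof.* Liu and Zhou (2025) prove that $\mathbb E\|\sum_iv_i\|\le2\sqrt2\,\mathbb E(\sum_i\|v_i\|^s)^{1/s}$ for integrable martingale differences in Euclidean space and $s\in[1,2]$. With Jensen's inequality, this gives $\mathbb E\|\hat d-d\|\le4\sqrt2\,\sigma(BNp)^{-1/q}\le4\sqrt2\,t$. Apply Markov's inequality. ∎

**Lemma A.2.** Let $t>0$.

(i) If $g\le t$, then $L\|x-x^*(z)\|\le\frac54\varepsilon(t)$ and $E\le\varepsilon(t)^2/L$.

(ii) If $\|\nabla_yf(x,y)\|\le t$, then $\|v-\nabla_xf(x,y)\|\le3\kappa(t)t$ for every $v\in\partial\Phi(x)$.

*Proof.* (i) Strong convexity gives $F-\Psi\le\|\nabla_xF\|^2/(2L)\le t^2/(8L)$. By Assumption 3.2,

$$F\ge\Phi(x)+L\|x-z\|^2-\frac{\varepsilon(t)^2}{2L}\ge P+\frac L2\|x-x^*\|^2-\frac{\varepsilon(t)^2}{2L}.$$

Thus $\frac L2\|x-x^*\|^2+(P-\Psi)\le5\varepsilon(t)^2/(8L)$. Both claims follow, since $P\ge\Psi$.

(ii) Take $u$ of length $t/L$ in the direction of $v-\nabla_xf(x,y)$. Then $\|\nabla_yf(x+u,y)\|\le2t$, and so

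$$\Phi(x)+\langle v,u\rangle-\tfrac L2\|u\|^2\le\Phi(x+u)\le f(x+u,y)+\frac{2\kappa(t)t^2}L.$$

Now use $f(x+u,y)\le\Phi(x)+\langle\nabla_xf(x,y),u\rangle+\frac L2\|u\|^2$ and rearrange. ∎

Since $f(x,\cdot)$ is smooth and bounded above, $\inf_y\|\nabla_yf(x,y)\|=0$. Part (ii) therefore shows that $\Phi$ is differentiable whenever $t\kappa(t)\to0$ as $t\to0$.

In a run with parameters $(\delta,\theta)$, let $S=g+\theta r$. Call an iterate *good* if $S\le\delta$. Let $\iota$ be the indicator of the event $\|\hat d-d\|>\delta/300$.

**Lemma A.3.** If $\theta\le1/(700\sqrt{\kappa(\delta)})$, then each step of Run satisfies

$$V^+-V\le\eta\,(-S/7+0.03\,\delta+2\iota S).$$

*Proof.* Write $F_x=\nabla_xF$ and $F_y=\nabla_yF$. We have $\|F_y-\nabla_y\Psi\|\le L\|x-x^\circ\|\le\|F_x\|$. Since $\nabla_{x,y}V=(F_x,\,F_y-2\nabla_y\Psi)$ and $g^2=4\|F_x\|^2+\|F_y\|^2$, it follows that

$$\langle\nabla_{x,y}V,d\rangle\le-2\|F_x\|^2-\|F_y\|^2+2\|F_x\|\|F_y\|\le-\frac{g^2}6,\qquad\|\nabla_{x,y}V\|\le\frac32g.$$

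For $g>0$, the normalizations of $\hat d$ and $d$ differ by at most $2\|\hat d-d\|/g$. Hence $\langle\nabla_{x,y}V,\hat d/\|\hat d\|\rangle$ is at most $-g/6+\delta/100$ when $\iota=0$. It is always at most $3g/2$. Both bounds also hold when $g=0$.

Next, $\nabla_zV=2L(z-x)+4L(x^\circ-x^*)$. By Lemma A.2(i) with $t=g+\delta$, the last term has norm at most

$$2t+5\varepsilon(t)\le7\sqrt{\kappa(\delta)}\,(g+\delta).$$

So the anchor contributes at most $\eta(-\theta r+(g+\delta)/100)$ to the linear term of (4). The quadratic term is at most $36L\eta^2=\eta\delta/100$. Adding the three contributions proves the claim. ∎

**Lemma A.4.** Suppose that $\theta\le1/(700\sqrt{\kappa(\delta)})$, $B\ge b(\delta/C_0)$ and $10^5m^2\le k\le T$. With conditional probability at least $1-2T^{-16}$, either a sampled iterate is good or $V_0-V_k\ge k\eta\delta/40$.

*Proof.* The map $d$ is $10L$-Lipschitz, so $|S_{j+1}-S_j|\le19L\eta\le\delta$. Sums and maxima below run over $0\le j<k$.

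Fix $H>0$, and put $a_j=\min\{S_j/H,1\}$. This number is determined before the $j$-th estimate is drawn. By Lemma A.1,

$$\mathbb E[e^{\iota_ja_j}\mid\text{past}]\le1+0.01(e-1)a_j\le e^{0.02a_j}.$$

Thus $\sum\iota_ja_j\le0.02\sum a_j+m$ except with probability $e^{-m}$. Take a union bound over $H\in\{S_0+\delta,\dots,S_0+k\delta\}$.

One of these values of $H$ lies in $[\max_jS_j,\ \max_jS_j+\delta]$. Averaging over a window of $1000m$ consecutive indices that contains the maximum gives

$$H\le\frac1{1000m}\sum S_j+1000m\delta.$$

Consequently,

$$2\sum\iota_jS_j\le0.04\sum S_j+2mH\le0.042\sum S_j+0.02k\delta.$$

Lemma A.3 now yields $V_0-V_k\ge\eta(0.1\sum S_j-0.05k\delta)$. If fewer than $k/4$ iterates are good, this is at least $k\eta\delta/40$. Otherwise, the sample misses all good iterates with probability at most $(3/4)^m$. Finally, $ke^{-m}+(3/4)^m\le2T^{-16}$. ∎

**Lemma A.5.** Suppose that $2\|\nabla f(z,y_0)\|\le T^3$, $t\in[T^{-2},T]$, and

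$$10^8m^6\kappa(t)b(t)\le\mathcal B\le T.$$

With conditional probability at least $1-T^{-14}$, the point returned by Prox$(z,\mathcal B)$ has $g\le6C_0t$. In that case,

$$\|G(z)-\nabla P(z)\|\le15C_0\varepsilon(t),\qquad E\le(15C_0\varepsilon(t))^2/L.$$

*Proof.* Let $k$ be the power of two in $[10^7m^2\kappa(t),\,2\cdot10^7m^2\kappa(t))$. Then $B'\ge\lfloor B'/k\rfloor\ge b(t)$. Each median is within $C_0t/300$ of the true $g$, except with probability $2^m(0.01)^{m/2}=5^{-m}$. While this holds for all medians, the stored point satisfies $g\le\bar g+C_0t/300$.

We show by induction that $\bar g\le2\delta$ after each level $\delta\ge C_0t$. At the start of such a level we have $\bar g\le4\delta$, by the induction hypothesis or by initialization. Since $\bar g$ never increases, the run with $k$ steps starts with $g\le5\delta$. Lemma A.2(i) then gives

$$E_0\le25\kappa(t)\delta^2/L<k\eta\delta/40.$$

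The anchor is fixed, so $V_0-V_k\le E_0$. By Lemma A.4, some sampled iterate has $g\le\delta$, and hence $\bar g\le2\delta$.

The last such level has $\delta<2C_0t$, and later levels can only decrease $\bar g$. So the output has $g\le6C_0t$. The other two bounds follow from Lemma A.2(i). The total failure probability is at most $2mT^{-16}+m^35^{-m}\le T^{-14}$. ∎

**Lemma A.6.** Except with conditional probability $2e^{-11m}$, an audit has the following property. If every $G(\zeta_i)$ is within $R/1000$ of $\nabla P(\zeta_i)$, then

$$|\Gamma-(P(z)-P(z'))|\le RD/200.$$

*Proof.* We have $\|z-z'\|\le k\theta\eta=D$. The variables $\ell^{-1}\langle\nabla P(\zeta_i),z-z'\rangle$ are independent, and their means sum to $P(z)-P(z')$. Each ranges over an interval of length at most $6LD^2/\ell^2$. By Hoeffding's inequality, their sum deviates from its mean by more than $RD/250$ with probability at most

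$$2\exp(-11\ell^3/M^2)\le2\exp(-11M^{1/4})\le2e^{-11m}.$$

Replacing $\nabla P$ by $G$ changes the sum by at most $RD/1000$. ∎

### A.1 Proof of Theorem 1

Put

$$\bar\kappa=\kappa(\delta_T),\quad\bar b=b(\delta_T),\quad\Lambda=L\Delta/\varepsilon_T^2,\quad\nu=15C_0\varepsilon_T,\quad R_*=1000\nu=3\cdot10^9\varepsilon_T.$$

Then $T=\Lambda\bar\kappa\bar b$. By (3), $1/T\le\delta_T\le\varepsilon_T\le\sqrt T$. Also $\Lambda\ge Cm^{32}$, where $C$ is as large as we wish once $c$ in (3) is small enough.

**Step 1: Prox is accurate.** An anchor makes at most $T$ steps, each of length at most $T/L$. So every argument $z$ of Prox is within $T^2/L$ of $x_0$, and $2\|\nabla f(z,y_0)\|\le T^3$.

Consider the calls to Prox in moves, in probes, and in audits with $M\le\Lambda$. Each has budget at least

$$\frac T{64m^2\Lambda^{3/4}}=\frac{\Lambda^{1/4}}{64m^2}\,\bar\kappa\bar b\ge10^8m^6\bar\kappa\bar b.$$

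Lemma A.5 with $t=\delta_T$ gives $\|G-\nabla P\|\le\nu$ and $E\le\nu^2/L$ for these calls.

We work on the event that none of our applications of Lemmas A.4–A.6 fails. The hypotheses of each application are determined before it starts, and there are at most $3T$ applications. So this event has probability at least $1-T^{-10}$.

**Step 2: Accepted moves make progress.** Call an epoch *active* if it starts with $R\ge R_*$. We claim that $\bar M\le\Lambda$ throughout the active epochs. This holds initially. If it holds at an accepted active epoch, Lemma A.6 gives

$$P(z)-P(z')\ge\frac{RD}{200}=\frac{MR^2}{720000L}.\tag{5}$$

The total decrease of $P$ is at most $P(x_0)-\inf P\le\Delta$. Hence $2M\le1.44\cdot10^6L\Delta/R_*^2\le\Lambda$, which proves the claim.

**Step 3: Suitable pairs survive.** Let $\hat\kappa$ be the power of two in $[700^2\bar\kappa,\,2\cdot700^2\bar\kappa)$. Let $M_*$ be the largest power of two with $2M_*\hat\kappa\bar b\le T'$. Then

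$$M_*\ge\frac\Lambda{10^8m^2}\ge M_0.$$

Suppose an active epoch uses a pair $(M,M\hat\kappa)$ with $M\le M_*$. Its parameters satisfy

$$\delta=R/\sqrt{\hat\kappa}\ge C_0\delta_T,\qquad\theta\le\frac1{700\sqrt{\kappa(\delta)}},\qquad\lfloor T'/k\rfloor\ge\bar b,\qquad k\ge10^5m^2.$$

So Lemma A.4 applies, with $k\eta\delta=RD$. There are two cases.

- A sampled iterate is good. It has $r\le R$ and $g\le\delta$, so its anchor satisfies $\|\nabla P\|\le R+\frac52\varepsilon(\delta)\le1.01R$. The probe succeeds.
- We have $P(z)-P(z')\ge V_0-V_k-E_0\ge RD/40-\nu^2/L\ge RD/50$. If the audit is reached, it accepts.

Thus no such pair is deleted in an active epoch. In particular, every active epoch finds a pair with $M\ge\min\{\bar M,M_*\}$.

**Step 4: Counting epochs.** Each active epoch is of one of four kinds.

- It halves $R$. This happens at most $2\log_2T+1\le m$ times.
- It deletes a pair. This happens at most $m^2/4$ times.
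- It accepts with $M<M_*$. Then $M=\bar M$, and the cap doubles. This happens at most $m$ times.
- It accepts with $M\ge M_*$. By (5), this happens at most $720000L\Delta/(M_*R_*^2)\le m^2/4$ times.

The total is less than $m^2$, so the loop ends with $R<R_*$. The inequality $\|\nabla P(\hat z)\|\le4R+\nu$ holds initially, and every successful probe preserves it, whether or not its epoch is active. Therefore $\|\nabla P(\hat z)\|\le C\varepsilon_T$.

**Step 5: The primal gradient.** Since $\bar\kappa\bar b\le\tilde T/2$, the scale $\rho_{\tilde T}$ exists and is at most $\delta_T$. Apply Lemma A.5 to the final call with $t=\max\{\rho_{\tilde T},T^{-2}\}\le\delta_T$. It gives $g\le6C_0t$ and

$$\|\nabla_xf(\hat x,\hat y)\|\le g/2+\|G(\hat z)\|\le C\varepsilon_T.$$

By Lemma A.2(ii), $\|\partial\Phi(\hat x)\|\le C(\varepsilon_T+\kappa(t)t)$. If $t=\rho_{\tilde T}$, then $\kappa(t)t=\gamma_{\tilde T}$. Otherwise $\kappa(t)t\le\tilde TT^{-2}\le\varepsilon_T$.

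**Step 6: Expectation.** On every outcome, the bounded step lengths give $\|\nabla P(\hat z)\|\le8T^2$ and $\|\nabla f(\hat x,\hat y)\|\le T^4$. Since $\kappa(T^4)\le\bar\kappa\le T$, Lemma A.2(ii) gives $\|\partial\Phi(\hat x)\|\le4T^5$. The failure event thus contributes at most $8T^{-5}\le8\varepsilon_T$ to either expectation. ∎

## B Appendix: Lower Bounds

Fix smooth nondecreasing functions $\psi,\phi,\chi$ on $\mathbb R$ as follows.

- $\psi=0$ on $(-\infty,\frac14]$, and $\psi=1$ on $[\frac12,\infty)$.
- $\phi(v)=v+2$ on $[-1,2]$, $\phi'\le1$ everywhere, and $\phi'=0$ outside $[-2,3]$. Thus $0\le\phi\le5$.
- $\chi=0$ on $(-\infty,\frac1{16}]$, $\chi'\ge1$ on $[\frac18,\frac12]$, and $\chi$ is constant on $[1,\infty)$.

Let $h\ge4$ be even. Given amplitudes $1\ge\alpha_1\ge\dots\ge\alpha_h\ge0$ and rewards $\beta_i\in[0,10]$, define links $\lambda_i$ and a block $Q$ on $\mathbb R^h$ by

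$$\lambda_i=\alpha_i^2\,\psi\Big(\frac{y_{i-1}}{\alpha_{i-1}}\Big)\Big[\phi\Big(\frac{y_i}{\alpha_i}\Big)+\beta_i\Big],\qquad Q(y)=-\tfrac12\|y\|^2+\sum_{i=1}^h\lambda_i.$$

The factor $\psi$ is omitted for $i=1$, and $\lambda_i=0$ if $\alpha_i=0$. In this appendix, $g$ denotes the norm of the dual gradient.

**Lemma B.1.** The block is maximized at $y=\alpha$, with value $\sum_i\alpha_i^2(\frac52+\beta_i)$. Moreover,

$$\max Q-Q(y)\le C\big(g^2+h\min\{1,g^2\}\big).\tag{6}$$

If $i$ is the first index with $\alpha_i>0$ and $y_i<\alpha_i/2$, then $g\ge\alpha_i/4$.

*Proof.* Let $\bar\phi(v)=\phi(v)-v^2/2$. For $v\ne1$, the ratio $\bar\phi'(v)/(1-v)$ lies in $[\frac12,2]$. Hence $0\le\frac52-\bar\phi(v)\le4\bar\phi'(v)^2$. Since $\psi\le1$, each deficit

$$e_k=\alpha_k^2(\tfrac52+\beta_k)+\tfrac12y_k^2-\lambda_k$$

is nonnegative, and all deficits vanish at $y=\alpha$.

Set $i=h+1$ if there is no index as in the statement. If $\alpha_k=0$, then $e_k=\frac12(\partial_kQ)^2$. If $\alpha_k>0$ and $k<i$, then $\partial_kQ=\alpha_k\bar\phi'(y_k/\alpha_k)$, and so $e_k\le4(\partial_kQ)^2$.

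Now let $i\le h$. Link $i+1$, if present, is nondecreasing in $y_i$. Therefore $\partial_iQ\ge\alpha_i\bar\phi'(y_i/\alpha_i)\ge\alpha_i/4$. For $k\ge i$ we have $|y_k|\le|\partial_kQ|+C\alpha_k$, and so $e_k\le(\partial_kQ)^2+C\alpha_i^2$. Sum over $k$ and use $\alpha_i\le\min\{1,4g\}$. ∎

**Instance A.** Let $x=\sqrt h\,u\in\mathbb R^J$, with the convention $u_0=1$. Put

$$a_j(u)=\psi(u_{j-1})\Big[1-\psi\Big(\sum_{l\ge j}\psi(2u_l)^2\Big)\Big],\qquad1\le j\le J.$$

Block $Q_j$ has its own variables $y_{j,1},\dots,y_{j,h}$ and the amplitudes $\alpha_i=(a_j(u)-\frac{i-1}{2h})_+$. Its rewards are $\beta_i=0$ for $i\le h/2$, and $\beta_i=10-2\phi(u_j)$ for $i>h/2$. For a large absolute constant $C_1$, set

$$f^A=\tfrac12\|x\|^2-C_1h\sum_j\chi(u_j)+\sum_jQ_j.$$

**Lemma B.2.** Each link has gradient norm at most $C$. Every sum of distinct links is $C$-smooth, and so are $f^A$ and its primal function $\Phi$. The dual gap $\Phi-f^A$ obeys the bound in (6), and $|\Phi(x)-\frac12\|x\|^2|\le ChJ$. If $u_J\le\frac12$, then $\|\nabla\Phi(x)\|\ge\sqrt h/8$.

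*Proof.* The sum $\Sigma_j=\sum_{l\ge j}\psi(2u_l)^2$ has a bounded diagonal Hessian, and $\|\nabla\Sigma_j\|^2\le C\Sigma_j$. On the closed support of $a_j$ we have $\Sigma_j\le\frac12$ and $u_{j-1}\ge\frac14$. The first two derivatives of $a_j$ are therefore bounded by $C$.

These supports are disjoint, because $u_{j-1}\ge\frac14$ forces $\Sigma_{j'}\ge1$ for all $j'<j$. So near any point, all blocks but at most one are pure quadratics. Lemma B.1 now gives the gap bound.

The functions $\psi'$ and $\phi'$ have compact support, and $\alpha_{i-1}\ge\alpha_i$. Hence, where $\alpha_i>0$, the link $\lambda_i$ is $O(\alpha_i^2)$, its first derivatives in $(u,y_{j,i-1},y_{j,i})$ are $O(\alpha_i)$, and its second derivatives are $O(1)$. Its extension by zero thus has a $C$-Lipschitz gradient in these variables. For any set of links in one block, the Hessian form in a direction $(\dot x,\dot y)$ is almost everywhere bounded in absolute value by

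$$C(h\|\dot u\|^2+\|\dot y\|^2)=C(\|\dot x\|^2+\|\dot y\|^2).$$

This proves the smoothness claims for the links and for $f^A$.

By Lemma B.1,

$$\frac{\Phi}h=\tfrac12\|u\|^2-C_1\sum_j\chi(u_j)+\sum_j\frac1h\sum_i\alpha_i^2\big(\tfrac52+\beta_i\big).$$

The double sum is bounded by $C$, and its gradient in $u$ is bounded by $C$ and is $C$-Lipschitz. This gives the smoothness and size of $\Phi$.

It remains to bound $\nabla\Phi$ from below. If some $u_l\in[\frac18,\frac12]$, then $\partial_{u_l}(\Phi/h)\le\frac12-C_1+C\le-1$. Otherwise, all $a_j$ are locally constant. Let $j-1$ be the last index with $u_{j-1}>\frac12$. Then $j\le J$, $u_j<\frac18$ and $a_j=1$, so all amplitudes of block $j$ are at least $\frac12$. Therefore

$$\partial_{u_j}(\Phi/h)\le u_j-\phi'(u_j)/4\le-\tfrac18.$$

Finally, $\nabla_x\Phi=\sqrt h\,\nabla_u(\Phi/h)$. ∎

**Instance B.** Let $x\in\mathbb R$, let $(\tau,y)\in\mathbb R\times\mathbb R^h$ be the dual variable, and fix a sign $\varsigma\in\{-1,1\}$. Use one block with all $\alpha_i=1$. Its rewards are $\beta_i=0$ for $i\le h/2$, and $\beta_i=1+\varsigma\sin(\tau/h)$ for $i>h/2$. Set

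$$f^B=x\tau-\frac{\tau^2}{2h}-\tfrac12(|\tau|-h)_+^2+Q.$$

**Lemma B.3.** Each link has gradient norm at most $C$. Every sum of distinct links is $C$-smooth, and so is $f^B$. Moreover, $\Phi(0)-\inf\Phi\le h/2$ and

$$\Phi-f^B\le C\big(g^2+h\min\{g,g^2\}\big).\tag{7}$$

If $\varsigma x\ge0$, then $|\Phi'(x)|>h/4$.

*Proof.* The derivative bounds follow as in Lemma B.2. Maximizing over $y$ leaves $x\tau-W(\tau)+3h$, where

$$W(\tau)=\frac{\tau^2}{2h}+\tfrac12(|\tau|-h)_+^2-\frac{\varsigma h}2\sin\frac\tau h,\qquad W''\ge\frac1{2h}+\mathbf 1_{|\tau|>h}\quad\text{a.e.}$$

Hence $\inf\Phi\ge3h$ and $\Phi(0)\le3h+h/2$. Also $\Phi'(x)=\tau^*$, where $W'(\tau^*)=x$. If $|\tau^*|\le h/4$, then $\varsigma x\le\frac14-\frac12\cos\frac14<0$.

To prove (7), let $e=x-W'(\tau)$. The difference $|\partial_\tau f^B-e|$ is at most $\frac12$, and it vanishes if all $y_i\ge\frac12$. Otherwise $g\ge\frac14$ by Lemma B.1. In both cases $|e|\le3g$. The gap of the function $x\tau-W(\tau)$ is at most

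$$|e|\,|\tau-\tau^*|\le|e|\min\{2h|e|,\ 2h+|e|\}.$$

Adding (6) gives (7). ∎

**The chain.** Call the links with $2\le i\le h/2$ *hidden*. Order them block by block as $H_1,\dots,H_I$, where $I=J(h/2-1)$ and $J=1$ in Instance B. Let $H_0$ be the sum of the other links, together with the $\chi$ terms in Instance A.

Partition the coordinates into groups $0,\dots,I$:

- Group $0$ is $\{y_{1,1}\}$.
- The group of a hidden link $(j,i)$ with $i<h/2$ is $\{y_{j,i}\}$.
- The group of link $(j,h/2)$ consists of $y_{j,h/2},\dots,y_{j,h}$. In Instance A it also contains $x_j$ and, if $j<J$, the coordinate $y_{j+1,1}$.

The coordinates $x,\tau$ of Instance B belong to no group. The *level* of a point is the least $k\ge0$ such that every coordinate in a group beyond $k$ has absolute value below $1/(8h)$.

**Lemma B.4.** On the open set of points of level at most $k$, we have $H_l=0$ for $l>k+1$. On this set, $H_0,\dots,H_k$ do not depend on the groups beyond $k$. If $k<I$, they also do not depend on $\varsigma$.

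*Proof.* If $\alpha_i>0$, then $\alpha_{i-1}>1/(2h)$. So $|y_{j,i-1}|<1/(8h)$ forces link $(j,i)$ to vanish. This removes $H_l$ for $l>k+1$. It also removes the second half of every block whose last group is beyond $k$.

If $|x_j|<1/(8h)$, then $\chi(u_j)=0$, no amplitude depends on $x_j$, and $a_{j+1}=0$. The last fact removes link $(j+1,1)$. The remaining terms involve only groups $0,\dots,k$. ∎

**Rotation.** For a large radius $\mathcal R$, let $\varrho(v)=(1-\psi(\|v\|^2/(4\mathcal R^2)))\,v$. This map is the identity for $\|v\|\le\mathcal R$. In every dimension it satisfies $\|\varrho\|\le2\mathcal R$, $\|D\varrho\|\le C$ and $\|D^2\varrho\|\le C/\mathcal R$.

Let $U_x,U_y$ be matrices with $\mathsf d$ rows and orthonormal columns. In $H_0,\dots,H_I$, replace the grouped primal and dual coordinates by $U_x^\top\varrho(\tilde x)$ and $U_y^\top\varrho(\tilde y)$. Replace their quadratic terms by $\frac12\|\tilde x\|^2$ and $-\frac12\|\tilde y\|^2$. Ungrouped coordinates are unchanged. Levels and $u$ now refer to the substituted coordinates.

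**Lemma B.5.** If $\mathcal R$ is large enough in terms of $h$ and $J$, then Lemmas B.2 and B.3 hold for the rotated instances, with new absolute constants $C$.

*Proof.* All the $H_l$ and their gradients are bounded. The chain rule therefore preserves the derivative bounds for large $\mathcal R$.

The maximum over $\tilde y$ is attained inside the ball of radius $\mathcal R$, at the image of the old maximizer. Inside the ball, a component $y_\perp$ orthogonal to the columns of $U_y$ adds $\|y_\perp\|^2/2$ to the gap and $\|y_\perp\|^2$ to $g^2$. Outside the ball, $g\ge\|\tilde y\|/2\ge1$, and the gap in $\tilde y$ is at most $\|\tilde y\|^2\le4g^2$. So (6) persists. The inequality $|e|\le3g$ also persists, and with it (7).

The primal function of Instance B is unchanged. In Instance A, it is $\frac12\|\tilde x\|^2$ plus the old bounded part evaluated at $U_x^\top\varrho(\tilde x)$. Inside the ball, its gradient norm is at least the old one. Outside the ball, its gradient norm is at least $\mathcal R/2\ge\sqrt h$. ∎

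**Clients and oracle.** Divide the clients into two sets, each of size at least $N/3$. One set owns the odd hidden links, and the other owns the even ones. An owner weights its links by $N$ divided by the size of its set. Every client holds all the other terms. The client functions are then $C$-smooth, and their average is the instance.

At a query of level $k$, the oracle draws $\xi\sim\mathrm{Bernoulli}(\pi)$. It returns the client's gradient with the contribution of $H_{k+1}$, if there is one, multiplied by $\xi/\pi$. This estimate is unbiased. Its error vanishes if $\pi=1$, and in general has $s$-th moment at most $C_2^s\pi^{1-s}$ for an absolute constant $C_2\ge1$.

Let the counter $K$ start at $0$. It increases by one, up to $I$, after each round in which some coin $\xi$ equals $1$. Its final value $K_T$ satisfies

$$\mathbb EK_T\le T\min\{1,Np\pi\}.\tag{8}$$

**Lemma B.6.** Draw $U_x,U_y,\varsigma$ independently and uniformly, and let $\mathsf d$ be large enough. For any federated algorithm there is a simulated output that does not depend on $\varsigma$ when $K_T<I$. With probability at least $0.9$, the true output equals the simulated one and has level at most $K_T$.

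*Proof.* Fix the coins and the algorithm's randomness. Each client starts a round with *allowance* $K$. If it owns $H_{K+1}$, its allowance rises to $K+1$ at its first successful coin in that round. For a given query, let $k$ and $k'$ be the client's allowances before and after it.

In the simulation, answer this query with all columns of $U_x,U_y$ in groups beyond $k'$ replaced by zero. A simulated query then depends only on the columns in groups $0,\dots,k$, and possibly on $\varsigma$. Conditional on these, each later column is uniform on the unit sphere of a subspace of dimension at least $\mathsf d-Jh$.

By Chebyshev's inequality, each corresponding coordinate reaches $1/(8h)$ in absolute value with probability at most $256h^2\mathcal R^2/(\mathsf d-Jh)$. Treat the output, with dual part zero, as one more query with allowance $K_T$. For large $\mathsf d$, a union bound shows that with probability at least $0.9$, every simulated query has level at most its allowance $k$.

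At such a query, the true answer involves only $H_0,\dots,H_{k'}$ among the $H_l$. If $k'=k+1$, this is Lemma B.4. If $k'=k$, then either the client does not own $H_{k+1}$ or its coin is $0$. In the latter case, $H_{k+1}$ is masked at level $k$ and vanishes at lower levels.

By Lemma B.4, zeroing the later columns therefore does not change the answer. The true and simulated runs agree by induction. The same lemma shows that simulated answers do not depend on $\varsigma$ while $k'<I$. ∎

### B.1 Proof of Theorem 2

Let the absolute constant $L_0$ bound the smoothness of all client functions, and also that of $\Phi$ in Instance A. For $\delta>0$, rescale each client function $\bar f$ to

$$f(w)=\frac{L_0\delta^2}L\,\bar f\Big(\frac{Lw}{L_0\delta}\Big).$$

The rescaled functions are $L$-smooth, and gradients are multiplied by $\delta$. The starting point is the origin, where the gradient of the average has norm $\delta$. In both parts below, $\delta\le\delta_T\le\sqrt{L\Delta}$.

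Choose $\pi=\min\{1,(C_2\delta/\sigma)^q\}$. Then Assumption 3.3 holds, and $\min\{1,Np\pi\}\le2/b(C_2\delta)$. By (8) and Markov's inequality, $\Pr(K_T<I)\ge0.9$ whenever

$$I\,b(C_2\delta)\ge20T.\tag{9}$$

Fix a small absolute constant $c_1$. Take the lower bound on $\inf\kappa$ large enough in terms of $c_1$.

**Part (a).** Use Instance A. Let $h$ be the largest even integer that is at most $c_1\kappa(\delta_T)$. For a small absolute constant $c_2\le1/C_2$, set

$$\delta=c_2\delta_T,\qquad J=\Big\lfloor\frac{c_1L\Delta}{h\delta^2}\Big\rfloor.$$

Then $h\ge4$, and $J\ge1$ because $\varepsilon_T^2\le L\Delta$. The initial gap is at most $ChJ\delta^2/L\le\Delta$.

If the dual gradient has norm at most $t$, then (6) bounds the dual gap by $\frac CL(t^2+h\min\{\delta,t\}^2)$. The two monotonicity properties of a profile give

$$h\min\{\delta,t\}^2\le c_1\kappa(\delta)\min\{\delta,t\}^2\le c_1\kappa(t)t^2.$$

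So Assumption 3.2 holds.

We have $I\ge Jh/4\ge c_1L\Delta/(8\delta^2)$. Thus $I\,b(C_2\delta)\ge c_1T/(8c_2^2)$, and (9) holds for small $c_2$. With probability at least $0.8$, the output has level below $I$, and so $u_J\le\frac12$. Lemmas B.2 and B.5 then give

$$\|\nabla\Phi(x_{\rm out})\|\ge\delta\sqrt h/8\ge c\varepsilon_T.$$

Here $\Phi$ is $L$-smooth and $\nabla P(z)=\nabla\Phi(x^*(z))$. Hence $\|\nabla\Phi(z)\|\le\frac32\|\nabla P(z)\|$, which gives the bound for $P$.

**Part (b).** Use Instance B. Let $C_3=160/c_1$ and $\rho=\rho_{C_3T}$. Since $\kappa(\delta_T)b(\delta_T)\le T$, this scale exists and $\rho\le\delta_T$. Let $h$ be the largest even integer that is at most $c_1\kappa(\rho)$, and set $\delta=\rho/C_2$.

The initial gap is at most $Cc_1\varepsilon_T^2/L\le\Delta$. Since $t\kappa(t)$ is nondecreasing, $h\min\{\delta t,t^2\}\le c_1\kappa(t)t^2$. So (7) implies Assumption 3.2. Also $I\ge c_1\kappa(\rho)/8$, which gives (9).

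The event $K_T<I$ depends only on the coins, and on it the simulated output is independent of $\varsigma$. By Lemma B.6,

$$\Pr(\varsigma x_{\rm out}\ge0)\ge0.9/2-0.1=0.35.$$

On this event, $|\Phi'(x_{\rm out})|\ge\delta h/4\ge c\gamma_{C_3T}$.

In both parts, the bound on the expectation holds on average over $U_x,U_y,\varsigma$. It therefore holds for some fixed choice of them. ∎
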